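\documentclass[11pt,a4paper]{article}
\usepackage[margin=20mm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\usepackage[T1]{fontenc}
\numberwithin{equation}{section}
\theoremstyle{definition}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\calA}{\mathcal{A}}
\newcommand{\calB}{\mathcal{B}}
\newcommand{\calC}{\mathcal{C}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\calT}{\mathcal{T}}
\newcommand{\rmd}{{\rm d}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Span}{\operatorname{span}}

\title{Meixner-type free gamma distributions and their reciprocals:\\
a free Tweedie property and its limits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
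\maketitle

\begin{abstract}
Sakuma and Ueda showed that both the sum and the harmonic sum of free copies of a
Meixner-type free gamma variable are again free gamma variables. We determine their joint
distribution. If $S=X_1+\cdots+X_n$, then $\sum_i X_i^{-1}-n^2S^{-1}$ is free from $S$ and is
free Poisson of rate $n-1$. This is a free version of Tweedie's theorem on the inverse Gaussian
law. We then consider $n\ge2$ free copies of an arbitrary law and an arbitrary non-affine
square integrable function $u$. We prove that $\sum_i u(X_i)$ can be made free from $S$, by
subtracting a square integrable function of $S$, only for affine images of the semicircle,
free gamma and positive free $1/2$-stable laws, and we find all such $u$. For the generalized
Meixner-type free gamma distributions $\mu_{t,\theta,\lambda}$ we bound a commutator measure
of non-freeness from below, uniformly in $u$. For fixed $n,t,\theta$ the bound has the optimal
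order $(\lambda-1)^2$ as $\lambda\downarrow1$. The potential correspondence does not preserve
the Tweedie property in either direction, and no pair of positive definite random matrices of
size $N\ge2$ with a continuous positive joint density has this property.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Several independence properties of classical distributions have free counterparts. The best
known are the independence of the sample mean and variance \cite{HNY99,CGL11}, the Lukacs
property \cite{Szp15} and the Matsumoto--Yor property \cite{Szp17}; see \cite{EHH26} for recent
work. In these three examples the classical and free laws are matched by the
{\it potential correspondence} \cite{HS19,SU25}, which sends the density proportional to $e^{-V}$
to the maximizer of free entropy with potential $V$. For the free gamma law of the free Meixner
class \cite{Ans03}, Bo\.zejko and Bryc \cite{BB06} asked about a freeness property of Lukacs
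type, and Szpojankowski \cite{Szp15} showed that it fails.

Sakuma and Ueda \cite{SU25} placed the Meixner-type free gamma distributions in a family
$\mu_{t,\theta,\lambda}$, in which they form the case $\lambda=1$. They also developed a free
beta-gamma algebra, in which the sum and the harmonic sum of free copies are both free gamma
variables (\cite[Theorem 6.4]{SU25} treats the harmonic sum of $2^k$ copies). We show that these
two identities are marginals of a freeness property. We then determine how far that property
extends to other laws and statistics.

The following conventions are used throughout.
\begin{itemize}
\setlength{\itemsep}{-\parsep}
\item ({\it Random variables}) $\calA$ is a von Neumann algebra with a faithful normal tracial
state $\varphi$. Random variables are selfadjoint operators affiliated with $\calA$, and
$\|X\|_2^2=\varphi(X^*X)$.
\item ({\it Measures}) We write $\mu(f)=\int f\,\rmd\mu$, and $\mu^{\langle-1\rangle}$ is the image
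of $\mu$ under $x\mapsto1/x$.
\item ({\it Named laws}) $\pi_{\theta,\lambda}$ is the Marchenko--Pastur (free Poisson) law with
scale $\theta$ and rate $\lambda$. We put $\sigma_p:=\pi_{1,1+p}^{\langle-1\rangle}$ for $p\ge0$.
For $p>0$ this is a dilation of the Meixner-type free gamma distribution $\eta(p,1)=\mu_{p,1,1}$,
and $\sigma_0$ is the positive free $1/2$-stable law.
\end{itemize}

Let us recall the classical situation. For independent copies $X_1,\dots,X_n$ with sum $S$, the
statistic $\sum_i u(X_i)-n\,u(S/n)$ is independent of $S$ in the following cases:
\begin{itemize}
\setlength{\itemsep}{-\parsep}
\item normal laws, with $u(x)=x^2$;
\item gamma laws, with $u(x)=\log x$;
\item inverse Gaussian laws, with $u(x)=1/x$.
\end{itemize}
The last case is Tweedie's theorem \cite{Twe57}, and the statistic is then a multiple of a
chi-squared variable with $n-1$ degrees of freedom. Khatri \cite{Kha62} proved the converse for
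this statistic under moment assumptions. We say that a sample has the {\it Tweedie property} if
$\sum_iX_i^{-1}-n^2S^{-1}$ is independent of $S$, or free from $S$ in the free setting. To our
knowledge, only the first of the three cases has so far had a free version.

In Section \ref{sec:tweedie} we prove a free version of the third case.

\begin{thm}[{\bf Free Tweedie property}, see Theorem \ref{thm:tweedie}]\label{main1}
Let $X_i\sim\eta(p_i,1)$, $1\le i\le n$, be free, where $n\ge2$ and $p_i>0$, and let $S=\sum_iX_i$. Then
$$
\sum_{i=1}^n p_i^2X_i^{-1}-(p_1+\cdots+p_n)^2S^{-1}
$$
is free from $S$ and has the distribution $\pi_{1,n-1}$.
\end{thm}

The proof is short. It rests on Szpojankowski's formula \cite{Szp15} for the joint cumulants of
a free Poisson variable and its inverse. Sections \ref{sec:comm} and \ref{sec:char} contain the
main result, in which the law and the statistic are both unknown.

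\begin{thm}[{\bf Characterization}, see Theorem \ref{thm:char}]\label{main2}
Fix $n\ge2$. Let $X_1,\dots,X_n$ be free with a common law $\mu$, and let $u\in L^2(\mu)$ be real
and not $\mu$-a.e.\ affine. There is a real $v\in L^2(\mu^{\boxplus n})$ such that
$\sum_iu(X_i)-v(S)$ is free from $S$ if and only if, after an affine change of variable, one of
the following holds.
\begin{enumerate}[\rm (a)]
\setlength{\itemsep}{-\parsep}
\item $\mu$ is the standard semicircle law and $u(x)=c_0+c_1x+c_2x^2$ a.e.
\item $\mu=\sigma_p$ for some $p\ge0$ and $u(x)=c_0+c_1x+c_2/x$ a.e.
\end{enumerate}
\end{thm}

No moment of $\mu$ and no smoothness of $u$ or $v$ is assumed. The closest earlier results we know
are those of Hiwatashi, Nagisa and Yoshida \cite{HNY99} and of Chistyakov, G\"otze and Lehner
\cite{CGL11}, where the statistic is a prescribed quadratic form. By Theorem \ref{main2}, the
classical case $u=\log$ has no free version of this form.

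In Section \ref{sec:bound} we measure how the property fails for $\mu_{t,\theta,\lambda}$ when
$\lambda>1$. Put $U=\sum_iu(X_i)$. If some nonconstant $U-v(S)\in L^2$ is free from $S$, then
$\|[U,f(S)]\|_2^2$ is a fixed positive multiple of $\Var f(S)$. We therefore define the
{\it defect} $\varepsilon_n(u)$ as the infimum of all $\varepsilon\ge0$ for which there is $c>0$ with
\begin{equation}\label{eq:defect}
(1-\varepsilon)\,c\Var f(S)\le\tfrac12\|[U,f(S)]\|_2^2\le(1+\varepsilon)\,c\Var f(S)
\end{equation}
for all real polynomials $f$. Subtracting $v(S)$ from $U$ does not change the commutator, so a
lower bound for the defect applies to every $v$.

\begin{thm}[{\bf Lower bound}, see Theorems \ref{thm:lower} and \ref{thm:upper}]\label{main3}
Let $X_1,\dots,X_n\sim\mu_{t,\theta,\lambda}$ be free, where $n\ge2$, $t,\theta>0$ and $\lambda\ge1$.
Every real $u\in L^2(\mu_{t,\theta,\lambda})$ satisfies
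$$
\varepsilon_n(u)\ge\frac{t\theta(\lambda-1)^2}{32\lambda\,(nt+\theta(\lambda+1))^2}.
$$
For fixed $n,t,\theta$, the order $(\lambda-1)^2$ as $\lambda\downarrow1$ is attained by
$u(x)=1/(x-\xi)$ with an explicit $\xi$.
\end{thm}

In Section \ref{sec:potential} we show that the potential correspondence does not explain Theorem
\ref{main1}. The Gibbs measure attached to the free gamma law lacks the Tweedie property, and so
does the free partner of the inverse Gaussian law. Moreover, unlike the Lukacs and Matsumoto--Yor
properties, the Tweedie property has no exact version for pairs of positive definite matrices of
size $N\ge2$ with a continuous positive joint density.

\section{Preliminaries}

\subsection{Cauchy--Stieltjes kernels}

Let $\mu$ be a probability measure on $\R$ that is not a point mass. For $\omega\in\C\setminus\R$ put
\begin{equation}\label{eq:gm}
g=g(\omega):=\int\frac{\mu(\rmd x)}{\omega-x},\qquad m=m(\omega):=\omega-\frac1g,\qquad
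k_\omega(x):=\frac1{g\,(\omega-x)}.
\end{equation}
Then $\mu(k_\omega)=1$ and $\mu(xk_\omega)=m$. This is Bryc's parametrization of a kernel family by
its mean \cite{Bry09}, used here for nonreal $\omega$. Since $\mu(|\omega-x|^{-2})=-\Im g/\Im\omega$, we have
\begin{equation}\label{eq:norm}
\mu(|k_\omega-1|^2)=-\frac{\Im m}{\Im\omega}>0 .
\end{equation}
Thus $g$ and $m$ map $\C^+$ into $\C^-$, and they commute with complex conjugation. As
$\omega=iy$ tends to infinity, $gm=\omega g-1\to0$ and $m/\omega\to0$. The change of variable
$x\mapsto\alpha x+\beta$, with $\alpha\neq0$ and $\beta$ real, replaces $(\omega,g,m)$ by
$(\alpha\omega+\beta,\,g/\alpha,\,\alpha m+\beta)$.

For real $u\in L^2(\mu)$ we define two analytic functions on $\C\setminus\R$ by
\begin{equation}\label{eq:HL}
H(\omega):=\mu(uk_\omega),\qquad L(\omega):=\mu(u^2k_\omega)-H(\omega)^2 .
\end{equation}

\begin{lem}\label{lem:affine}
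If $H=c_0+c_1m$ on $\C\setminus\R$, then $u(x)=c_0+c_1x$ for $\mu$-a.e.\ $x$.
\end{lem}
\begin{proof}
The function $h(x)=u(x)-c_0-c_1x$ satisfies $\mu(h/(\omega-x))=0$ for all nonreal $\omega$. By the
resolvent identity, the finite complex measure $h(x)(i-x)^{-1}\mu(\rmd x)$ has zero Cauchy transform
on both half-planes. Hence it vanishes.
\end{proof}

\subsection{Generalized Meixner-type free gamma distributions}

For $t,\theta>0$, $\lambda\ge1$ and $p\ge0$, the measures $\mu_{t,\theta,\lambda}$ and $\sigma_p$ on
$[0,\infty)$ have the S-transforms
$$
\mathcal S_{\mu_{t,\theta,\lambda}}(z)=\frac{t-\theta z}{t(t+\theta(\lambda-1)z)},\qquad
\mathcal S_{\sigma_p}(z)=p-z,
$$
see \cite[Lemma 4.1 and Example 2.2]{SU25}. The definition of the S-transform gives
$m\,\mathcal S_\mu(gm)=1$ for $\omega<0$. By analytic continuation,
\begin{equation}\label{eq:curves}
g=\frac{t(m-t)}{\theta m(m+t(\lambda-1))}\quad\text{for }\mu_{t,\theta,\lambda},\qquad\qquad
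gm^2=pm-1\quad\text{for }\sigma_p .
\end{equation}
The standard semicircle law satisfies $g=m$. We need two more facts from \cite{SU25}.
\begin{itemize}
\setlength{\itemsep}{-\parsep}
\item $\mu_{t,\theta,\lambda}$ is a compactly supported free Meixner law with mean $t$ and
variance\footnote{This also follows from \eqref{eq:curves}. The factor $\lambda$ is missing from the
second moment listed in \cite[Example 3.6]{SU25}.} $t\theta\lambda$. If $\lambda\le1+t/\theta$, its
support is the interval with endpoints $t+\theta(\lambda+1)\pm2\sqrt{\theta\lambda(\theta+t)}$
\cite[Propositions 3.2 and 3.4]{SU25}.
\item $\eta(p,1)=\eta(1,1)^{\boxplus p}$, and $X\sim\eta(p,1)$ implies $p^2X^{-1}\sim\pi_{1,1+p}$
\cite[Section 1 and Lemma 4.2]{SU25}.
\end{itemize}

\section{The free Tweedie property}
\label{sec:tweedie}

We denote free cumulants by $\kappa$; see \cite{NS06}. The symbol $W^{[j]}$ stands for $j$
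consecutive arguments equal to $W$.

\begin{lem}[{\cite[Proposition 3.1]{Szp15}}]\label{lem:szp}
Let $W\sim\pi_{1,1+p}$ with $p>0$. For $r\ge1$ and $j_1,\dots,j_r\ge0$,
$$
\kappa(W^{-1},W^{[j_1]},\dots,W^{-1},W^{[j_r]})=
\begin{cases}
(-1)^{j_1+\cdots+j_r}\kappa_r(W^{-1}),& j_1,\dots,j_r\le1,\\
0,&\text{otherwise}.
\end{cases}
$$
\end{lem}

\begin{thm}[Free Tweedie property]\label{thm:tweedie}
Let $X_i\sim\eta(p_i,1)$, $1\le i\le n$, be free, where $n\ge2$ and $p_i>0$. Put
$S_j=X_1+\cdots+X_j$, $s_j=p_1+\cdots+p_j$ and
$$
Q_j:=s_{j-1}^2S_{j-1}^{-1}+p_j^2X_j^{-1}-s_j^2S_j^{-1},\qquad 2\le j\le n.
$$
Then $Q_2,\dots,Q_n,S_n$ are free, and each $Q_j$ has the law $\pi_{1,1}$. In particular,
$\sum_ip_i^2X_i^{-1}-s_n^2S_n^{-1}=\sum_jQ_j$ is free from $S_n$ and has the law $\pi_{1,n-1}$.
\end{thm}
\begin{proof}
Let $X\sim\eta(p,1)$ and $W=p^2X^{-1}$. The cumulant $\kappa_r(X)$ is proportional to $p$. By Lemma
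\ref{lem:szp} and multilinearity, every joint cumulant of $(X,W)$ whose first argument is $X$ is $p$
times a number independent of $p$. By cyclic invariance this holds whenever some argument is $X$.
The remaining cumulants are $\kappa_r(W)=p+1$. So there are numbers $e(w)$, indexed by the words $w$
in two letters and independent of $p$, such that
\begin{equation}\label{eq:linear}
\kappa_w(X,W)=p\,e(w)+e_0(w),
\end{equation}
where $e_0(w)=1$ if $w$ uses only the second letter, and $e_0(w)=0$ otherwise.

Let $n=2$ and $U=p_1^2X_1^{-1}+p_2^2X_2^{-1}$. By freeness, $\kappa_w(S_2,U)=s_2e(w)+2e_0(w)$.
Now take free variables $\widetilde S\sim\eta(s_2,1)$ and $\widetilde Q\sim\pi_{1,1}$. Since
$\kappa_w(0,\widetilde Q)=e_0(w)$, formula \eqref{eq:linear} shows that the pair
$(\widetilde S,\,s_2^2\widetilde S^{-1}+\widetilde Q)$ has the same joint cumulants as $(S_2,U)$.
The function $1/x$ is a uniform limit of polynomials on the support of $\eta(s_2,1)$. Hence
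$(S_2,\,U-s_2^2S_2^{-1})$ has the same joint distribution as $(\widetilde S,\widetilde Q)$.

For general $n$, suppose that $Q_2,\dots,Q_{j-1},S_{j-1},X_j,\dots,X_n$ are free. The variables $Q_j$
and $S_j$ lie in the von Neumann algebra generated by $S_{j-1}$ and $X_j$. By the case $n=2$ they are
free from each other and $Q_j\sim\pi_{1,1}$. Thus $Q_2,\dots,Q_j,S_j,X_{j+1},\dots,X_n$ are free, and
induction completes the proof.
\end{proof}

\begin{cor}\label{cor:sigma}
Let $p\ge0$, $n\ge2$, and let $X_1,\dots,X_n\sim\sigma_p$ be free with sum $S$. Then
$Q=\sum_iX_i^{-1}-n^2S^{-1}$ is free from $S$ and has the law $\pi_{1,n-1}$.
\end{cor}
\begin{proof}
For $p>0$, apply Theorem \ref{thm:tweedie} to the variables $p^2X_i$. Now let $X_i\sim\sigma_0$. Denote
the distribution function of $\sigma_p$ by $F_p$, and put $X_i^{(p)}=F_p^{-1}(F_0(X_i))$ for $0<p\le1$.
These variables are free with law $\sigma_p$, are bounded below by $1/6$, and converge in measure to
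$X_i$ as $p\downarrow0$. Their inverses and the inverse of their sum are therefore uniformly bounded
and converge in measure. So all mixed moments of these inverses converge. In the limit, $Q$ is free
from $S^{-1}$ and has the law $\pi_{1,n-1}$.
\end{proof}

\section{A commutator formula}
\label{sec:comm}

In Sections \ref{sec:comm}--\ref{sec:bound}, $n\ge2$, the variables $X_1,\dots,X_n$ are free with a
common law $\mu$ that is not a point mass, and $u\in L^2(\mu)$ is real. Let $\calA_i$ be the von Neumann
algebra generated by $X_i$, and put $S=\sum_iX_i$ and $U=\sum_iu(X_i)$. For Borel functions $f,h$ bounded
on the spectrum of $S$, define the symmetric bilinear forms
\begin{align*}
\calE(f,h)&:=-\tfrac12\varphi\big([U,f(S)]\,[U,h(S)]\big)
=\varphi\big(U^2f(S)h(S)\big)-\varphi\big(Uf(S)Uh(S)\big),\\
\calC(f,h)&:=\varphi\big(f(S)h(S)\big)-\varphi(f(S))\,\varphi(h(S)).
\end{align*}
Both vanish if $f$ is constant. For real $f$ we have $\calE(f,f)=\frac12\|[U,f(S)]\|_2^2$ and
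$\calC(f,f)=\Var f(S)$. We shall compute these forms on resolvents.

\subsection{Expansion of the resolvent}

Let $\Omega=\{\omega\in\C\setminus\R:(n-1)\mu(|k_\omega-1|^2)<1\}$. By \eqref{eq:norm}, this set is open and
meets both half-planes, and for $\omega\in\Omega$ the number
$$
z:=\omega+(n-1)m=\frac1g+nm
$$
is not real. Put $K_\omega(x):=1/(g\,(z-x))$ and $Y_i:=k_\omega(X_i)-1$. Each $Y_i$ is a centered element
of $\calA_i$. A {\it reduced word} is a product $Y_{i_1}\cdots Y_{i_l}$, $l\ge0$, in which neighbouring
indices differ. The following expansion goes back to Haagerup \cite{Haa97} and Lehner \cite{Leh01}. We
include a proof because $X_i$ may be unbounded.

\begin{lem}\label{lem:words}
For $\omega\in\Omega$, the sum of all reduced words converges in $L^2$ to $K_\omega(S)$. In particular,
$\varphi(K_\omega(S))=1$.
\end{lem}
\begin{proof}
By freeness the reduced words are orthogonal. There are $n(n-1)^{l-1}$ of length $l\ge1$, each of norm
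$\|Y_1\|_2^l$. So their sum $\Sigma$ converges. Let $\Sigma_i$ be the sum of those that begin with $Y_i$.
Then $\Sigma_i=Y_i(\Sigma-\Sigma_i)$, that is, $\Sigma=k_\omega(X_i)(\Sigma-\Sigma_i)$. In the algebra of
affiliated operators this reads $g(\omega-X_i)\Sigma=\Sigma-\Sigma_i$. Summing over $i$ gives
$g(n\omega-S)\Sigma=(n-1)\Sigma+1$. Since $z=n\omega-(n-1)/g$, we obtain $g(z-S)\Sigma=1$.
\end{proof}

From now on a prime means evaluation at a second point $\omega'$, and never a derivative. We write
$\delta F:=F-F'$ for a function $F$ of $\omega$, and we abbreviate $k=k_\omega$ and $K=K_\omega(S)$.

\begin{lem}\label{lem:two}
Let $\omega,\omega'\in\Omega$. There are numbers $\gamma_{ij}$ such that, for all complex $f,h\in L^2(\mu)$,
$$
\varphi\big(f(X_i)Kh(X_j)K'\big)=\mathbf 1_{i=j}\,\mu(fhkk')+\gamma_{ij}\,\mu(fkk')\,\mu(hkk').
$$
The same statement holds with $k'$ and $K'$ replaced by $1$.
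\end{lem}
\begin{proof}
By continuity we may assume that $f$ and $h$ are bounded. Let $\Sigma_{ij}$ be the sum of the words $w$
for which $Y_iwY_j$ is reduced. The empty word is included exactly when $i\ne j$. Remove from each reduced
word an initial $Y_i$ and a final $Y_j$, where present. Lemma \ref{lem:words} then gives
$$
K=\mathbf 1_{i=j}\,k(X_i)+k(X_i)\Sigma_{ij}k(X_j),\qquad
K'=\mathbf 1_{i=j}\,k'(X_i)+k'(X_j)\Sigma'_{ji}k'(X_i).
$$
Put $A=(fkk')(X_i)$ and $B=(hkk')(X_j)$. Since $\Sigma_{ii}$ and $\Sigma_{ii}'$ are orthogonal to $\calA_i$,
$$
\varphi\big(f(X_i)Kh(X_j)K'\big)=\mathbf 1_{i=j}\,\mu(fhkk')+\varphi(A\Sigma_{ij}B\Sigma'_{ji}).
$$
Let $w$ and $w'$ be words occurring in $\Sigma_{ij}$ and $\Sigma'_{ji}$. Then $w(B-\varphi(B))w'$ is an
alternating product of centered elements whose first and last factors have indices different from $i$.
It is therefore orthogonal to $\calA_i$, and $B$ may be replaced by $\varphi(B)$ in the last term. By
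traciality, the same argument replaces $A$ by $\varphi(A)$. This proves the formula with
$\gamma_{ij}=\varphi(\Sigma_{ij}\Sigma'_{ji})$. For the last assertion, repeat the proof with all $Y_i'=0$.
\end{proof}

\subsection{The two forms on resolvents}

Put $d_j:=\delta g-j\,gg'\,\delta m$ for $j\in\{1,n\}$. Then $d_1=gg'(\omega'-\omega)$ and
$d_n=gg'(z'-z)$, so the resolvent identity becomes
\begin{equation}\label{eq:resolvent}
d_1\,kk'=gk-g'k',\qquad d_n\,KK'=gK-g'K'.
\end{equation}

\begin{prop}[Commutator formula]\label{prop:master}
Let $H,L$ be given by \eqref{eq:HL}. For $\omega,\omega'\in\Omega$,
\begin{align}
d_n\,\calC(K_\omega,K_{\omega'})&=n\,gg'\,\delta m,\label{eq:C}\\
d_1d_n\,\calE(K_\omega,K_{\omega'})&=n(n-1)\,gg'\big[\delta(gL)\,\delta m-(\delta H)^2\big].\label{eq:E}
\end{align}
\end{prop}
\begin{proof}
By \eqref{eq:resolvent} we have $d_n\varphi(KK')=\delta g$, which gives \eqref{eq:C}. For \eqref{eq:E} we may
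assume $g\ne g'$, by continuity. Put $\beta=\delta(gH)/\delta g$. Then $\mu((u-\beta)kk')=0$ by
\eqref{eq:resolvent}. Writing $U=\sum_i(u(X_i)-\beta)+n\beta$ and applying Lemma \ref{lem:two}, we get
$$
\varphi(UKUK')=n\,\mu\big((u-\beta)^2kk'\big)+n^2\beta^2\varphi(KK').
$$
The same computation with $k'=K'=1$, and with $H$ in place of $\beta$, gives $\varphi(U^2K)=nL+n^2H^2$. Set
$$
Z:=\delta\big(g(H-\beta)^2\big)=\delta(gH^2)-\beta^2\delta g=-\frac{gg'(\delta H)^2}{\delta g}.
$$
Using \eqref{eq:resolvent} again,
$$
d_1\,\mu\big((u-\beta)^2kk'\big)=\delta(gL)+Z,\qquad
d_n\,\varphi(U^2KK')=n\,\delta(gL)+n^2\delta(gH^2).
$$
It follows that
$$
d_1d_n\,\calE(K_\omega,K_{\omega'})=n(d_1-d_n)\,\delta(gL)+n(nd_1-d_n)Z .
$$
Finally, $d_1-d_n=(n-1)gg'\delta m$ and $nd_1-d_n=(n-1)\delta g$.
\end{proof}

\section{Characterization by additive statistics}
\label{sec:char}

\begin{thm}[Characterization]\label{thm:char}
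Suppose that $u$ is not $\mu$-a.e.\ affine. The following are equivalent.
\begin{enumerate}[\rm (1)]
\setlength{\itemsep}{-\parsep}
\item There is a real $v\in L^2(\mu^{\boxplus n})$ such that $U-v(S)$ is free from $S$.
\item $\calE=(n-1)c\,\calC$ for some $c\ge0$.
\item After an affine change of variable, $(\mu,u)$ is as in (a) or (b) of Theorem \ref{main2}.
\end{enumerate}
In this case one can take $v(x)=n\,u(x/n)$, with $u$ given by the formula in (a) or (b).
\end{thm}
\begin{proof}
(3)$\Rightarrow$(1). The affine part of $u$ cancels in $U-n\,u(S/n)$. In case (b) we apply Corollary
\ref{cor:sigma}. If $p=0$, then $u\in L^2(\mu)$ forces $c_1=0$, so $v$ is square integrable. In case (a),
an orthogonal transformation takes $X_1,\dots,X_n$ to free semicircular variables
$S/\sqrt n,\widetilde X_2,\dots,\widetilde X_n$, and $\sum_iX_i^2-S^2/n=\sum_{j\ge2}\widetilde X_j^2$.

(1)$\Rightarrow$(2). We may assume that $Q=U-v(S)$ is centered. It has the same commutators with functions
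of $S$ as $U$. Freeness gives $\varphi(Q^2f(S)h(S))=\varphi(Q^2)\varphi(f(S)h(S))$ and
$\varphi(Qf(S)Qh(S))=\varphi(Q^2)\varphi(f(S))\varphi(h(S))$, first for bounded $Q$ and then by truncation.
Hence $\calE=\varphi(Q^2)\,\calC$.

(2)$\Rightarrow$(3). We proceed in four steps.

\medskip
\underline{\bf Step 1: a functional equation.}
By Proposition \ref{prop:master}, $\delta(gL)\,\delta m-(\delta H)^2=c\,d_1\delta m$. Equivalently,
\begin{equation}\label{eq:FE}
(\delta H)^2=\delta(gL-cg)\,\delta m+c\,gg'(\delta m)^2 .
\end{equation}
By analytic continuation this holds for all nonreal $\omega,\omega'$. Lemma \ref{lem:affine} shows that
$H\notin\Span(1,m)$, where the span is taken among complex functions on $\C\setminus\R$.

The function $m$ takes infinitely many values. Otherwise it is constant on each half-plane, with two
different values. By \eqref{eq:FE}, $H$ is then also constant on each half-plane, so $H\in\Span(1,m)$.

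\medskip
\underline{\bf Step 2: reduction to a conic.}
Let $\Phi$ be the space of finite complex linear combinations $\ell$ of point evaluations on
$\C\setminus\R$ such that $\ell(1)=\ell(m)=0$. A function lies in $\Span(1,m)$ if and only if every
$\ell\in\Phi$ annihilates it. Apply $\ell$ to \eqref{eq:FE} in each of the two variables. The first term on
the right disappears, and we get
\begin{equation}\label{eq:conic}
\ell(H)^2=c\,\big[\ell(gm)^2-\ell(g)\,\ell(gm^2)\big],\qquad \ell\in\Phi .
\end{equation}
The left side is not identically zero, so $c>0$. Moreover, the nondegenerate quadratic form
$y_1^2-y_0y_2$ on $\C^3$ has rank one on the subspace
$$
E:=\{(\ell(g),\ell(gm),\ell(gm^2)):\ell\in\Phi\}.
$$
Hence $\dim E\in\{1,2\}$, and $E$ is orthogonal to a nonzero isotropic vector. Indeed, if $\dim E=2$ we take
a vector in the radical of $E$, and if $\dim E=1$ we take an isotropic vector in the complex plane $E^\perp$.
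The isotropic vectors are the multiples of $(0,0,1)$ and of $(1,\xi,\xi^2)$, $\xi\in\C$. So either $y_0=0$
on $E$, or $y_2-2\xi y_1+\xi^2y_0=0$ on $E$. In other words,
\begin{equation}\label{eq:alt}
g\in\Span(1,m)\qquad\text{or}\qquad g\,(m-\xi)^2\in\Span(1,m)\ \text{ for some }\xi\in\C .
\end{equation}

\medskip
\underline{\bf Step 3: identification of $\mu$.}
In the first case, $g=\alpha+\beta m$. The coefficients are real because $g$ and $m$ commute with
conjugation, and $\beta>0$ by comparison of imaginary parts. After an affine change of variable, $g=m$.
Then $m^2-\omega m+1=0$. For $\omega\in\C^+$ this equation has at most one root in $\C^-$, so $\mu$ is the
standard semicircle law.

In the second case, $g(m-\xi)^2=r(m)$ for a nonzero polynomial $r$ of degree at most one. Conjugation gives
$g(m-\bar\xi)^2=\bar r(m)$, where $\bar r$ has the conjugate coefficients. Since $m$ takes infinitely many
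values, $r(x)(x-\bar\xi)^2=\bar r(x)(x-\xi)^2$ as polynomials. As $(x-\xi)^2$ does not divide $r$, the number
$\xi$ is real, and then so is $r$. After a translation we have $gm^2=pm-\alpha$ with $p,\alpha\in\R$.

If $\alpha=0$, then $gm$ is constant. This is impossible, since $gm$ has no zeros and tends to $0$ at
$i\infty$. The change of variable $x\mapsto x/\alpha$ therefore gives
$$
gm^2=pm-1,\qquad\text{that is,}\qquad 1/m=p-gm .
$$
Suppose that $p<0$. Along $\omega=iy$, $y\to+\infty$, we have $m\to1/p$ and $iy\,gm\to1/p$. So $\Im(gm)>0$ and
$\Im(1/m)<0$ for large $y$, which contradicts $\Im m<0$. Thus $p\ge0$. Substituting $1/g=\omega-m$, we obtain
$$
(1+p)m^2-(1+p\omega)m+\omega=0 .
$$
For $\omega\in\C^+$ the sum of the roots has nonnegative imaginary part, so at most one root lies in $\C^-$.
The equation thus determines $\mu$, and \eqref{eq:curves} shows that $\mu=\sigma_p$.

\medskip
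\underline{\bf Step 4: identification of $u$.}
Condition (2) is invariant under affine changes of variable, so \eqref{eq:conic} still holds after the
normalizations of Step 3. In both cases $\ell(g)\ell(gm^2)=0$, and therefore
$$
\ell(H-\sqrt c\,gm)\;\ell(H+\sqrt c\,gm)=0,\qquad\ell\in\Phi .
$$
One of the two linear factors vanishes identically. Hence $H\mp\sqrt c\,gm\in\Span(1,m)$ for one choice of sign.

For the semicircle law, multiply $g(\omega-x)k_\omega=1$ by $x$ and integrate. This gives
$\mu(x^2k_\omega)=\omega m=1+gm$. For $\sigma_p$, divide the same identity by $x$. Since
$\sigma_p(x^{-1})=1+p$ and $g=gm(p-gm)$, we get
$$
\mu(x^{-1}k_\omega)=\frac{1+p+g}{1+gm}=1+p-gm .
$$
With a suitable $c_2=\pm\sqrt c$, Lemma \ref{lem:affine} now shows that $u-c_2x^2$, respectively $u-c_2/x$, is
a.e.\ affine.
\end{proof}

\section{A lower bound for the generalized family}
\label{sec:bound}

Let $\mu=\mu_{t,\theta,\lambda}$. The defect is invariant under affine changes of variable, so in the proofs
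we replace $X_i$ by $(X_i-t)/\sqrt{t\theta\lambda}$. Then \eqref{eq:curves} becomes
$$
g=\frac m{q(m)},\qquad q(m):=(1+\alpha_1m)(1+\alpha_2m)=1+am+bm^2,\qquad
\alpha_1=\sqrt{\frac\theta{t\lambda}},\quad\alpha_2=\sqrt{\frac{\theta\lambda}t}.
$$
In particular,
$$
b=\frac\theta t,\qquad \Delta:=\frac{a^2}4-b=\frac{(\alpha_2-\alpha_1)^2}4=\frac{\theta(\lambda-1)^2}{4t\lambda}.
$$
Since $\omega=1/m+a+(b+1)m$, we can use $m$ as a coordinate near $\omega=\infty$. We index the kernels by $m$:
$$
k_m(x)=\frac{q(m)}{1+(a-x)m+(b+1)m^2},\qquad
K_m(x)=\frac{q(m)}{1+(a-x)m+(b+n)m^2}=\sum_{j\ge0}P_j(x)m^j .
$$
Here $P_j$ is a real monic polynomial of degree $j$. These are the free Meixner polynomials \cite{Ans03}.
The functions $H$ and $L$ are analytic at $m=0$, with real Taylor coefficients. Proposition \ref{prop:master}
holds as an identity of power series in $m,m'$, with
\begin{equation}\label{eq:dj}
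d_j=\frac{(m-m')(1-(b+j)mm')}{q(m)q(m')}.
\end{equation}
For instance, \eqref{eq:C} gives $\calC(K_m,K_{m'})=nmm'/(1-(b+n)mm')$, that is,
\begin{equation}\label{eq:orth}
\calC(P_i,P_j)=\mathbf 1_{i=j}\,n(b+n)^{j-1},\qquad i,j\ge1 .
\end{equation}

\subsection{The lower bound}

\begin{thm}[Lower bound]\label{thm:lower}
Let $t,\theta>0$, $\lambda\ge1$ and $n\ge2$, and let $u\in L^2(\mu_{t,\theta,\lambda})$ be real. If
\eqref{eq:defect} holds with some $c>0$ for all real polynomials $f$ of degree at most $4$, then
$$
\varepsilon\ge\frac{t\theta(\lambda-1)^2}{32\lambda\,(nt+\theta(\lambda+1))^2}.
$$
\end{thm}
\begin{proof}
We construct a linear functional on bilinear forms that is nonnegative on $\calE$ for every $u$, and equals
$-2n\Delta$ on $\calC$. For a power series $F(m)$, let $\ell(F)$ be the coefficient of $m^3$ in
$(1+am/2)F(m)$. Then $\ell(1)=\ell(m)=0$. The identity
$$
\frac{1+am/2}{q(m)}=\frac12\Big(\frac1{1+\alpha_1m}+\frac1{1+\alpha_2m}\Big)
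$$
shows that $e_j:=\ell(m^j/q)$ equals $\frac12((-\alpha_1)^{3-j}+(-\alpha_2)^{3-j})$ for $0\le j\le3$, and
vanishes for $j\ge4$. Consequently
$$
\ell(gm)^2-\ell(g)\,\ell(gm^2)=e_2^2-e_1e_3=-\Delta .
$$
For a symmetric bilinear form $\calB$ on polynomials that vanishes when one argument is constant, set
$$
\calT(\calB):=(\ell\otimes\ell)\Big[\frac{d_1d_n}{gg'}\,\calB(K_m,K_{m'})\Big].
$$
Proposition \ref{prop:master} yields
\begin{equation}\label{eq:sep}
\calT(\calE)=2n(n-1)\,\ell(H)^2\ge0,\qquad
\calT(\calC)=n\,(\ell\otimes\ell)\big[\delta g\,\delta m-gg'(\delta m)^2\big]=-2n\Delta .
\end{equation}

It remains to estimate the size of $\calT$. Write
$$
(m-m')^2\big(1-(b+1)mm'\big)\big(1-(b+n)mm'\big)=\sum_{i,j}A_{ij}\,m^i(m')^j .
$$
By \eqref{eq:dj}, $\calT(\calB)=\sum_{i,j=0}^3A_{ij}\,\calB(f_i,f_j)$, where
$$
f_j:=\ell\Big(m^j\,\frac{K_m-1}{m\,q(m)}\Big)=\sum_{l=0}^{3-j}e_{j+l}P_{l+1}
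$$
is a real polynomial of degree at most $4$. Put $\Lambda:=\alpha_2^2+b+n=n+\theta(\lambda+1)/t$. Since
$|e_j|\le\alpha_2^{3-j}$, formula \eqref{eq:orth} gives $\calC(f_j,f_j)\le n\Lambda^{3-j}$. Also,
$$
\sum_{i,j}|A_{ij}|\Lambda^{-(i+j)/2}\le\frac4\Lambda\Big(1+\frac{b+1}\Lambda\Big)\Big(1+\frac{b+n}\Lambda\Big)\le\frac{16}\Lambda .
$$
By \eqref{eq:defect} and polarization, the form $\calB=\calE-c\,\calC$ satisfies
$|\calB(f_i,f_j)|\le\varepsilon c\sqrt{\calC(f_i,f_i)\,\calC(f_j,f_j)}$. Together with \eqref{eq:sep}, this gives
$$
2n\Delta c\le\calT(\calE-c\,\calC)\le16n\Lambda^2\varepsilon c .
$$
Hence $\varepsilon\ge\Delta/(8\Lambda^2)$, which is the stated bound.
\end{proof}

\subsection{Optimality of the order}

\begin{thm}[Upper bound]\label{thm:upper}
Let $t,\theta>0$, $1\le\lambda\le1+t/\theta$ and $n\ge2$. For $\mu_{t,\theta,\lambda}$ and
$$
u(x)=\frac1{x-\xi},\qquad\xi=-\frac{(\lambda-1)(2t-\theta(\lambda-1))}{2(\lambda+1)},
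$$
we have
$$
\varepsilon_n(u)\le\frac{2\theta^2(\lambda-1)^2}{\big(2\sqrt{\theta\lambda(\theta+nt)}-\theta(\lambda+1)\big)^2}.
$$
\end{thm}
\begin{proof}
Put $B=b+1$. The standardized law is supported on $[a-2\sqrt B,a+2\sqrt B]$. For $x$ in this interval, the
zeros of $1+(a-x)m+Bm^2$ have modulus $B^{-1/2}$. So \eqref{eq:resolvent}, \eqref{eq:dj} and analytic
continuation give
\begin{equation}\label{eq:kk}
\mu(k_m)=1,\qquad\mu(k_mk_{m'})=1+\frac{mm'}{1-Bmm'},\qquad |m|,|m'|<B^{-1/2}.
\end{equation}
Let $m_0=-a/(2B)$ and $r=Bm_0^2=a^2/(4B)$. The assumption on $\lambda$ gives
$\Delta\le(\lambda-1)/(4\lambda)<1$, so $0<r<1$. We have $k_{m_0}(x)=h_0/(\omega_0-x)$, where
$\omega_0=1/m_0+a+Bm_0$, and $h_0\ne0$ by \eqref{eq:kk}. In the original variable, $\omega_0$ is the point
$t+\sqrt{t\theta\lambda}\,\omega_0=\xi$. Multiplying $u$ by a nonzero constant does not change the defect, so
we may take $u=k_{m_0}$.

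Put $D=1-Bm_0m=1+am/2$. By \eqref{eq:kk}, $H=1+m_0m/D$. Multiplying $g(\omega-x)k_m=1$ by $u$ gives
$gk_m\,((\omega-\omega_0)u+h_0)=u$. We multiply this by $u-H$ and integrate:
$$
(\omega-\omega_0)\,gL=\mu(u^2)-H=\frac{m_0(m_0-m)}{(1-r)D}.
$$
Since $\omega-\omega_0=(m_0-m)D/(mm_0)$, we get $gL=m_0^2m/((1-r)D^2)$. Therefore
$$
\delta(gL)\,\delta m-(\delta H)^2
=\frac{m_0^2(\delta m)^2}{(DD')^2}\Big(\frac{1-rBmm'}{1-r}-1\Big)
=\frac{m_0^2r}{1-r}\,\psi(m)\psi(m')\,d_1\,\delta m,
$$
where
$$
\psi(m):=\frac{q(m)}{D^2}=1-\frac{\Delta m^2}{(1+am/2)^2}.
$$
With $c_*=(n-1)m_0^2r/(1-r)>0$, Proposition \ref{prop:master} now reads
\begin{equation}\label{eq:mult}
\calE(K_m,K_{m'})=c_*\,\psi(m)\psi(m')\,\calC(K_m,K_{m'}).
\end{equation}

Equip the real polynomials modulo constants with the inner product $\calC$. Define $T$ by $TP_1=0$ and
$TP_{j+1}=P_j$ for $j\ge1$. By \eqref{eq:orth}, $\|T\|=(b+n)^{-1/2}$. Comparing coefficients in
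\eqref{eq:mult} gives $\calE(f,f)=c_*\,\calC(\psi(T)f,\psi(T)f)$. The power series of $\psi$ shows that
$$
\|\psi(T)-1\|\le\varepsilon_0:=\frac\Delta{(\sqrt{b+n}-a/2)^2}.
$$
Here $\varepsilon_0<1$, because $a/2+\sqrt\Delta=\alpha_2\le\sqrt{b+1}<\sqrt{b+n}$. Thus
$$
c_*(1-\varepsilon_0)^2\,\calC(f,f)\le\calE(f,f)\le c_*(1+\varepsilon_0)^2\,\calC(f,f).
$$
So \eqref{eq:defect} holds with $c=c_*(1+\varepsilon_0^2)$ and $\varepsilon=2\varepsilon_0$, which is the stated bound.
\end{proof}

\section{Potential correspondence and random matrices}
\label{sec:potential}

\subsection{Potential correspondence}

The potential correspondence sends the inverse gamma law $\rho_{t,\theta,1}$, of shape $1+t/\theta$, to
$\mu_{t,\theta,1}$ \cite[Theorem 5.4]{SU25}. It sends gamma laws of shape at least $1$ to Marchenko--Pastur
laws. It sends generalized inverse Gaussian (GIG) laws, including the inverse Gaussian ones, to free GIG laws
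\cite{HS19}. These have densities of the form
$$
\sqrt{(x-x_-)(x_+-x)}\,\Big(\frac{c_1}x+\frac{c_2}{x^2}\Big)\mathbf 1_{[x_-,x_+]}(x),\qquad c_1,c_2>0 .
$$
Part (1) below is a special case of Khatri's theorem \cite{Kha62} when $\rho_{t,\theta,1}$ has enough moments.
We verify it directly.

\begin{prop}
\leavevmode
\begin{enumerate}[\rm (1)]
\setlength{\itemsep}{-\parsep}
\item For $t,\theta>0$, two independent variables with law $\rho_{t,\theta,1}$ do not have the Tweedie property.
\item If $\mu$ is a Marchenko--Pastur law or a free GIG law, then condition (1) of Theorem \ref{thm:char}
fails for every $n\ge2$ and every non-affine real $u\in L^2(\mu)$.
\end{enumerate}
\end{prop}
\begin{proof}
(1) After scaling, $\Gamma_i=1/X_i$ is a standard gamma variable of shape $\alpha=1+t/\theta$. The variables
$R=\Gamma_1+\Gamma_2$ and $C=4\Gamma_1\Gamma_2/R^2$ are independent, and $C$ has the beta law with parameters
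$(\alpha,1/2)$. We have $4/S=RC$ and $X_1^{-1}+X_2^{-1}-4/S=R(1-C)$. Their covariance is
$$
\mathbb E[C]\,\mathbb E[1-C]\,\Big(\frac{2\alpha(2\alpha+1)^2}{2\alpha+3}-4\alpha^2\Big)
=\mathbb E[C]\,\mathbb E[1-C]\,\frac{2\alpha(1-2\alpha)}{2\alpha+3}<0 .
$$

(2) A compactly supported law in Theorem \ref{thm:char}\,(3) has a density equal to $\sqrt{(x-x_-)(x_+-x)}$
times either a constant or a multiple of $(x-\xi)^{-2}$. Neither family has this form.
\end{proof}

\subsection{Random matrices}

The free gamma law is the limiting spectral law of inverse Wishart matrices. One might therefore expect
Theorem \ref{thm:tweedie} to be the limit of an exact independence property of matrices. The next result
excludes this for $n=2$ and equal weights. Let $\mathbb P_N$ be the cone of positive definite Hermitian
$N\times N$ matrices.

\begin{prop}
Let $N\ge2$, and let $(X,Y)$ have a continuous, strictly positive density on $\mathbb P_N^2$. Then $S=X+Y$
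and $Q=X^{-1}+Y^{-1}-4S^{-1}$ are not independent.
\end{prop}
\begin{proof}
Put $D=S^{-1/2}(X-Y)S^{-1/2}$ and $Z=2D(1-D^2)^{-1/2}$. The map $(X,Y)\mapsto(S,Z)$ is a diffeomorphism onto
the product of $\mathbb P_N$ and the space of Hermitian matrices. So $(S,Z)$ has a continuous positive density
$f$. Moreover $S^{1/2}QS^{1/2}=Z^2$. The Jacobian of $Z\mapsto Z^2$ is $\prod_{i,j}|z_i+z_j|$, where the $z_i$
are the eigenvalues of $Z$.

Let $\mathcal O\subset\mathbb P_N^2$ be the open set of full measure on which $S^{1/2}QS^{1/2}$ has simple
spectrum. On $\mathcal O$ the density of $(S,Q)$ is the continuous positive function
$$
F(S,Q)=(\det S)^N\sum_{Z^2=S^{1/2}QS^{1/2}}\frac{f(S,Z)}{\prod_{i,j}|z_i+z_j|},
$$
where the sum runs over the $2^N$ Hermitian square roots. As $(S,Q)\to(I,I)$ in $\mathcal O$, these roots stay
bounded and their eigenvalues approach $\pm1$. For a root with eigenvalues of both signs, the denominator tends
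to $0$. Hence $F(S,Q)\to\infty$.

Suppose that $S$ and $Q$ are independent. Then $F(S,Q)F(S_0,Q_0)=F(S,Q_0)F(S_0,Q)$ almost everywhere, and by
continuity whenever all four arguments lie in $\mathcal O$. Fix $S_0=Q_0$ with simple spectrum, and let
$(S,Q)\to(I,I)$ in $\mathcal O$. The right side stays bounded while the left side tends to infinity, a
contradiction.
\end{proof}

\subsection{Final remark}

Theorem \ref{thm:char} concerns identically distributed variables and a single square integrable function $u$.
If the laws and the functions may differ from one summand to another, there are further examples. One is the
free Matsumoto--Yor property \cite{Szp17}, in which $X^{-1}-(X+Y)^{-1}$ is free from $X+Y$. We have not
classified that situation, nor the case $u\notin L^2(\mu)$. In Theorem \ref{main3} we claim optimality of the
order in $\lambda-1$ only, and not of the constant or of its dependence on $n$.

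\end{document}
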